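# Hedging from a single price history

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hedging strategies with $n$ trading dates are often trained on the $L$ overlapping windows of one price history, although only about $L/n$ of these windows are disjoint. We study what the overlapping windows are worth. The market is stationary, with finite-variance returns, a drift no larger than the volatility over the life of the contract, and a memory of the order of the maturity. Our main result concerns strategies that choose a separate rule for each date from a bounded countable class. For every such class, under the absolute loss and for $L\ge 24n$, the minimax excess risk from one history is at most $C\sqrt{\log n}\,\log^2L$ times the minimax excess risk from $L$ independent paths. The underlying upper bound holds for all convex Lipschitz losses and extends to CVaR. For tabular rules with bounded positions and sufficiently long histories, the ratio is exactly of order $\sqrt{\log n}$. For regularized hedging with a fixed normalized kernel and a convex Lipschitz loss, the effective sample size is $L/\rho$ up to a logarithm, where $\rho$ is an explicit eigenvalue. Under the absolute loss, this cannot be improved for any kernel. Finally, in markets with jumps, the gain from overlap can be unattainable for every method that must return a member of a nonconvex class.

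**Keywords:** Hedging, Overlapping windows, Kernel methods, Minimax rates, Matrix martingales.

## 1 Introduction

Data-driven hedging learns a trading strategy by minimizing a loss of the terminal hedging error over sample paths. The strategy may consist of one neural network per trading date (Buehler et al., 2019), or it may belong to a reproducing kernel Hilbert space (RKHS) with a fixed or learned kernel (Muça Cirone and Salvi, 2025; Dupret, Hainaut and Motte, 2026). A simulator supplies independent paths at will. A market supplies one path, from which training samples are obtained by sliding a window.

The deep kernel hedging study of Dupret, Hainaut and Motte (2026) shows what is at stake. For a maturity of 40 days, their S&P 500 training set has about 3,200 windows, of which about 80 are disjoint. They report good out-of-sample results and point out that the windows are strongly correlated. Their theory concerns the empirical optimization problem. It leaves open whether the relevant sample size is closer to 80 or to 3,200.

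Available statistical guarantees for hedging assume independent paths (Reppen and Soner, 2023; Guo, Wang and Zhang, 2026; Schneider et al., 2026). Work on overlapping data favors the smaller number. Overlap is of marginal benefit in long-horizon regressions (Boudoukh, Israel and Richardson, 2019), and overlapping scenarios carry far less information about expected shortfall than their count suggests (Aichele et al., 2026).

General learning theory points the same way. Blocking arguments divide the sample size by the range of dependence (Yu, 1994; Mohri and Rostamizadeh, 2010), and without further structure this loss is unavoidable in misspecified models (Nagaraj et al., 2020). For the square loss, Ziemann and Tu (2022) avoid it when the residuals are martingale differences. Ziemann et al. (2024) replace it, after a burn-in, by the largest long-run variance over the class. Neither result settles our question, because the hedging residuals of neighboring windows can be almost identical.

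We show that the larger number can nevertheless be the right one. On a given day, the $n$ open contracts receive the same return, but they receive it at $n$ different ages. Since returns are nearly martingale differences, this forces the hedging Gram matrix to have a small operator norm whenever the strategy space separates ages. The bound does not involve the liabilities, so it survives arbitrary dependence between their residuals. Its closest antecedents are norm bounds for random Toeplitz matrices (Meckes, 2007) and their use in linear system identification with independent Gaussian inputs (Oymak and Ozay, 2019). Here the features are arbitrary adapted processes, there is no Toeplitz structure, and no model is assumed for the liability.

Under the stationarity and moment conditions of Assumption 1, and for a market memory of order $n$, we:

- prove that, for **every** bounded countable class of date-by-date rules, one history is as good as $L$ independent paths up to logarithmic factors, in the minimax sense and under the absolute loss (Theorem 4.1). The upper bound behind this holds for every convex Lipschitz loss (Theorem 3.3);
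- show that, for tabular rules with bounded positions and long histories, overlap costs exactly a factor of order $\log n$ in sample size, whereas discarding the overlapping windows costs at least a factor of order $n$ (Theorem 4.2);
- bound the risk of regularized hedging with any fixed kernel through one eigenvalue $\rho$ (Theorem 3.1), prove a matching lower bound up to a logarithm (Theorem 4.3), and obtain fast rates for quadratic hedging under fourth moments (Theorem 3.2);
- exhibit a nonconvex class and markets with jumps for which no estimator with values in the class achieves the gain, although kernel hedging does (Theorem 4.4).

All lower bounds use the absolute loss. The upper bounds also cover longer memory and $\beta$-mixing markets.

Section 2 introduces the setting and bounds the Gram matrix. Section 3 derives the risk bounds, and Section 4 compares one history with independent paths. Section 5 concludes. The longer proofs are in the Appendix.

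## 2 Hedging from overlapping windows

### 2.1 Market and training data

Fix $n\ge2$, a Polish feature space $\mathcal X$ and a filtration $(\mathcal F_t)_{t\in\mathbb Z}$. Let $G_t$ be the $\mathcal F_t$-measurable discounted gain over $(t-1,t]$ of one unit of currency invested in the risky asset. At each date $a$, a contract is opened with liability $Y^a$, net of initial capital. At age $k\in\{0,\dots,n-1\}$ it has an $\mathcal F_{a+k}$-measurable feature $X^a_k\in\mathcal X$. Its *window* is
$$W^a:=\big((X^a_k,G_{a+k+1})_{k=0}^{n-1},\,Y^a\big).$$
A strategy is a vector $\phi=(\phi_0,\dots,\phi_{n-1})$ of bounded measurable functions on $\mathcal X$. Given a loss $\mathcal L$, its trading gain and its risk are
$$\Pi^a(\phi):=\sum_{k=0}^{n-1}\phi_k(X^a_k)\,G_{a+k+1},\qquad \mathcal R(\phi):=\mathbb E\,\mathcal L\big(Y^0-\Pi^0(\phi)\big).$$
The training data are $W^1,\dots,W^L$. Write $\mu_t:=\mathbb E[G_t\mid\mathcal F_{t-1}]$.

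**Assumption 1.** There is $\sigma>0$ such that, with $q=2$ unless stated otherwise:

- (H1) $(W^a)_{a\in\mathbb Z}$ is strictly stationary and $\mathbb E|Y^0|<\infty$;
- (H2) $\|G_t\|_{L^q}\le\sigma/\sqrt n$ and $\|\mu_t\|_{L^q}\le\sigma/n$ for all $t$.

*Remark 2.1.* The constant $\sigma$ bounds the volatility and the cumulated drift over one contract. Jumps and stochastic volatility are allowed. Features may depend on the opening date, as relative prices and path-signatures do. A position expressed in shares is converted to currency by multiplying it by the relative price. Our boundedness conditions apply after this conversion. ■

Memory is measured by $\beta(b)$, the total variation distance between the law of $\big((W^a)_{a\le0},(W^a)_{a\ge b}\big)$ and the product of its two marginals. We use two standard facts (Berbee, 1979; Yu, 1994).

- The joint law of $r$ blocks of consecutive windows at mutual distance at least $b$ is within $(r-1)\beta(b)$ of the product law.
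- If the law of $(U,V)$ is within $\delta$ of the product law, then, on an extended space, there is a copy $V'$ of $V$ that is independent of $U$ and satisfies $\mathbb P(V'\ne V)\le\delta$.

If the windows are functions of $n+O(1)$ consecutive states of a geometrically $\beta$-mixing process, then $b=n+O(\log L)$ makes $\beta(b)$ smaller than any prescribed power of $1/L$.

Throughout, $C$ and $c$ are positive universal constants whose values may change.

### 2.2 The hedging Gram matrix

Let $K$ be a bounded measurable kernel on $\{0,\dots,n-1\}\times\mathcal X$ with separable RKHS $\mathcal H_K$. Its elements are strategies. For a set $I$ of consecutive windows, define
$$\mathbf Z_I:\mathcal H_K\to\mathbb R^I,\quad \mathbf Z_I\phi:=(\Pi^a(\phi))_{a\in I},\qquad \mathbf Q_I:=\mathbf Z_I\mathbf Z_I^*.$$
Then $\mathbf Q_I$ is the hedging Gram matrix of Dupret, Hainaut and Motte (2026).

**Definition 2.1 (Overlap index).** The overlap index of $K$ is
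$$\rho:=\sup_{x_0,\dots,x_{n-1}}\lambda_{\max}\Big(\big[K((k,x_k),(l,x_l))\big]_{k,l=0}^{n-1}\Big)=\sup_{\|\phi\|_{\mathcal H_K}\le1}\ \sum_{k=0}^{n-1}\|\phi_k\|_\infty^2 .$$

Both expressions equal the largest squared norm of an evaluation map $\phi\mapsto(\phi_k(x_k))_k$. If $K$ is normalized, meaning equal to one on the diagonal, then $1\le\rho\le n$.

For example, let $K_0$ be a normalized kernel on $\mathcal X$. The date-by-date kernel $\mathbf 1_{k=l}K_0(x,x')$ has $\rho=1$, and the age-independent kernel $K_0(x,x')$ has $\rho=n$. For $e^{-(k-l)^2/2\ell^2}K_0(x,x')$, bounding row sums gives $\rho\le1+\sqrt{2\pi}\,\ell$, whatever the maturity.

Let $\|\cdot\|_{S_p}$ be the Schatten norm. For matrix martingale differences $D_i$ and $2\le q\le p$,
$$\Big\|\sum_iD_i\Big\|_{L^q(S_p)}^2\le(p-1)\sum_i\|D_i\|_{L^q(S_p)}^2. \tag{2.1}$$
This is inequality (4.5) of Huang et al. (2022), based on Ball, Carlen and Lieb (1994) and Ricard and Xu (2016). It extends to separable Hilbert spaces by finite-dimensional compression. From now on, $p:=4\log(en)$.

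**Proposition 2.1 (Gram matrix of overlapping windows).** *Suppose that (H2) holds with $q\in\{2,4\}$. If $|I|\ge n$, then*
$$\big\|\,\|\mathbf Q_I\|_{S_p}\big\|_{L^{q/2}}\le C\sigma^2\rho\,\frac{|I|}{n}\log(en).$$
*The same bound therefore holds for the operator norm.*

*Proof.* Consider first a set $I'$ of at most $n$ consecutive windows. Define $A_t:\mathcal H_K\to\mathbb R^{I'}$ by $(A_t\phi)_a=\phi_{t-a}(X^a_{t-a})$ if $0\le t-a<n$, and $(A_t\phi)_a=0$ otherwise. Then $A_t$ is $\mathcal F_t$-measurable and
$$\mathbf Z_{I'}=\sum_t(G_{t+1}-\mu_{t+1})A_t+\sum_t\mu_{t+1}A_t,$$
with fewer than $2n$ nonzero operators $A_t$. Distinct rows of $A_t$ involve distinct ages, so $\|A_t\|_{\rm op}^2\le\rho$. Since its rank is at most $n$, we get $\|A_t\|_{S_p}\le n^{1/p}\sqrt\rho\le2\sqrt\rho$.

By (2.1), the first sum has squared $L^q(S_p)$ norm at most $32p\rho\sigma^2$. By the triangle inequality, the second has norm at most $4\sigma\sqrt\rho$. As $\|\mathbf Z_{I'}^*\mathbf Z_{I'}\|_{S_p}\le\|\mathbf Z_{I'}\|_{S_p}^2$, the $L^{q/2}(S_p)$ norm of $\mathbf Z_{I'}^*\mathbf Z_{I'}$ is at most $C\sigma^2\rho\log(en)$.

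Finally, $\mathbf Z_I^*\mathbf Z_I$ is a sum of at most $2|I|/n$ such operators, and it has the same nonzero eigenvalues as $\mathbf Q_I$. □

The next consequence allows multipliers that depend on the whole future of the market.

**Lemma 2.1 (Anticipating multipliers).** *Suppose that (H2) holds and $|I|=b\ge n$. Let $f_0,\dots,f_{n-1}$ be fixed measurable functions bounded by $\varepsilon$. Then*
$$\mathbb E\sup_{\xi\in[-1,1]^I}\ \sum_{k=0}^{n-1}\Big(\frac1b\sum_{a\in I}\xi^af_k(X^a_k)G_{a+k+1}\Big)^2\le\frac{C\sigma^2\varepsilon^2\log(en)}{n}.$$

*Proof.* The kernel $\mathbf 1_{k=l}f_k(x)f_k(x')$ has $\rho\le\varepsilon^2$. For this kernel, the sum equals $\xi^\top\mathbf Q_I\xi/b^2\le\|\mathbf Q_I\|_{\rm op}/b$. Apply Proposition 2.1. □

A single term of this sum can already be of order $\sigma^2\varepsilon^2/n$. The lemma says that no choice of $\xi$ makes many terms that large at once.

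## 3 Risk bounds from a single history

### 3.1 Kernel hedging

For $\lambda>0$, let
$$\widehat\phi_\lambda:=\operatorname*{argmin}_{\phi\in\mathcal H_K}\Big\{\frac1L\sum_{a=1}^L\mathcal L\big(Y^a-\Pi^a(\phi)\big)+\lambda\|\phi\|_{\mathcal H_K}^2\Big\},\qquad \mathcal J_\lambda(\phi):=\mathcal R(\phi)+\lambda\|\phi\|_{\mathcal H_K}^2 .$$
This is the inner problem of deep kernel hedging, trained on all windows. The kernel is fixed, or learned from independent data. Write $\mathrm{RV}:=\sum_{t=1}^nG_t^2$.

**Theorem 3.1 (Effective sample size of kernel hedging).** *Suppose that Assumption 1 holds, that $\mathcal L$ is convex and 1-Lipschitz, and that $n\le b\le L$. Then*
$$\mathbb E\,\mathcal R(\widehat\phi_\lambda)\le\min_{\phi\in\mathcal H_K}\mathcal J_\lambda(\phi)+\frac{C\rho}{\lambda}\Big(\frac{\sigma^2\,b\log(en)}{nL}+\|\mathrm{RV}\|_{L^2}\sqrt{\beta(b)}\Big),$$
*where the last term is omitted if $\beta(b)=0$. In that case, for each $R>0$, a suitable $\lambda$ gives*
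$$\mathbb E\,\mathcal R(\widehat\phi_\lambda)-\inf_{\|\phi\|_{\mathcal H_K}\le R}\mathcal R(\phi)\le C\sigma R\sqrt{\frac{\rho\,b\log(en)}{nL}}. \tag{3.1}$$

*Proof.* See Appendix 6.1.1. □

For a normalized kernel and $L$ independent paths, the classical bound is $C\sigma R/\sqrt L$. When $b\asymp n$, the bound (3.1) replaces $L$ by $L/(\rho\log(en))$, whereas blocking replaces it by $L/n$. With a Gaussian kernel in the age variable, the sample size is thus divided by the bandwidth instead of the maturity.

### 3.2 Quadratic hedging

Let $\mathcal L(u)=u^2$, and let $\phi_\lambda$ minimize $\mathcal J_\lambda$. Define
$$\|\phi\|_\lambda^2:=\mathbb E\,\Pi^0(\phi)^2+\lambda\|\phi\|_{\mathcal H_K}^2,\qquad d_\lambda:=\frac{\sigma^2\log(en)}{n}\sup_{\|\phi\|_\lambda\le1}\sum_k\|\phi_k\|_\infty^2 .$$

**Theorem 3.2 (Fast rate).** *Suppose that Assumption 1 holds with $q=4$, that $Y^0\in L^4$, and that $n\le b\le L$. For $\delta>0$, with probability at least $1-\delta-Cd_\lambda^2\log(en)\,b/L-\beta(b)L/b$,*
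$$\mathcal J_\lambda(\widehat\phi_\lambda)-\mathcal J_\lambda(\phi_\lambda)\le C\,\|Y^0-\Pi^0(\phi_\lambda)\|_{L^4}^2\ \frac{b\,d_\lambda}{\delta L}.$$

*Proof.* See Appendix 6.1.2. □

*Remark 3.1.* Take $\phi_k(x)=w_k^\top y(x)$, where $y$ is a fixed map with $D$ components, such as random Fourier features. Suppose that the gains are martingale differences with conditional variance at least of order $\sigma^2/n$. Suppose also that $y(x)^\top\mathbb E[y(X_k^0)y(X^0_k)^\top]^{-1}y(x)=O(D)$ uniformly in $k$ and $x$. Then $d_\lambda=O(D\log n)$. For memory $b\asymp n$ and $L/n\gg D^2\log^3n$, the rate is $nD\log n/L$. Up to the logarithm, this is the number of parameters divided by the number of overlapping windows. ■

### 3.3 Date-by-date hedging with an arbitrary class

Let $\mathcal M$ be a countable class of measurable rules $\mathcal X\to[-1,1]$ with at least two elements. We compete with $\mathcal M^n$, the strategies that use one rule per date. Countability only ensures measurability. A continuously parameterized network class can be restricted to a dense countable set of parameters without changing its optimal risk.

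Let $\Delta$ be the diameter of $\mathcal M$ in the uniform norm, and set $\varepsilon_j:=4^{-j}\Delta$. An *$\varepsilon$-cover* on a finite set of points is a subset of $\mathcal M$ that approximates each rule within $\varepsilon$, uniformly on these points. Let $\mathcal N(\varepsilon)$ be the largest size of a smallest $\varepsilon$-cover, over all sets of at most $L$ points. Note that $\mathcal N(\varepsilon_j)\ge2$ for $j\ge1$.

The following algorithm runs multiplicative weights separately for each age and each scale. The use of several scales follows Gaillard and Gerchinovitz (2015). The update is a variant of that of Cesa-Bianchi, Mansour and Stoltz (2007), with the function $\psi(u):=1+u+u^2/2$ used by Catoni (2012) for heavy tails.

---

**Algorithm 1: Date-by-date hedging from one history**

**Input:** windows $W^1,\dots,W^L$, a rule $f_0\in\mathcal M$, the constant $\sigma$, a block length $b$ and a depth $J$.

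1. Set $N=\lfloor L/(4b)\rfloor$. Take $2N$ blocks of $b$ consecutive windows, separated by gaps of $b$ windows. Call the first $N$ the *pilot blocks*, and the others $I_1,\dots,I_N$.
2. For each age $k$, set $\mathcal C_{k,0}=\{f_0\}$. For $1\le j\le J$:
   - let $\mathcal C_{k,j}$ be a smallest $\varepsilon_j$-cover on the pilot features of age $k$;
   - let $\mathcal D_{k,j}$ consist of the differences $f-f'$, with $f\in\mathcal C_{k,j}$ and $f'\in\mathcal C_{k,j-1}$, clipped to $[-15\varepsilon_j,15\varepsilon_j]$;
   - let $P^1_{k,j}$ be uniform on $\mathcal D_{k,j}$, and set $\eta_j=\frac{n}{\sigma\varepsilon_j}\sqrt{\frac{\log\mathcal N(\varepsilon_j)}{N\log(en)}}$.
3. **For** $i=1,\dots,N$:
   - set $\phi^i_k=f_0+\sum_{j=1}^J\sum_{f\in\mathcal D_{k,j}}P^i_{k,j}(f)\,f$;
   - for $a\in I_i$, set $\xi^a=\mathcal L'(Y^a-\Pi^a(\phi^i))$, using the right derivative, and define
   $$g^i_k(f)=-\frac1b\sum_{a\in I_i}\xi^af(X^a_k)G_{a+k+1};$$
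   - update $P^{i+1}_{k,j}(f)\propto P^i_{k,j}(f)\,\psi(-\eta_jg^i_k(f))$.

**Output:** $\widehat\phi=\frac1N\sum_{i=1}^N\phi^i$.

---

**Theorem 3.3 (Entropy bound from one history).** *Suppose that Assumption 1 holds, that $\mathcal L$ is convex and 1-Lipschitz, and that $b\ge n$, $L\ge4b$ and $J\ge0$. Then the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(\widehat\phi)-\inf_{\mathcal M^n}\mathcal R\le C\sigma\Big\{\varepsilon_J+\sqrt{\frac{b\log(en)}{L}}\sum_{j=1}^J\varepsilon_j\sqrt{\log\mathcal N(\varepsilon_j)}+\frac Lb\beta(b)\Big\}. \tag{3.2}$$
*If $\mathcal M$ is finite, there is also an estimator with values in $(\operatorname{conv}\mathcal M)^n$ whose expected excess risk is at most*
$$C\sigma\Big\{\sqrt{\frac{b\log(en)\log|\mathcal M|}{L}}+\frac Lb\beta(b)\Big\}. \tag{3.3}$$

*Proof.* See Appendix 6.1.3. □

For instance, suppose that each date has its own neural network or random-feature deep kernel with $m$ parameters, and that $\log\mathcal N(\varepsilon)\le m\log(A/\varepsilon)$ with $A\ge2$. For memory $b\asymp n$, the bound (3.2) is of order $\sigma\sqrt{nm\log n\log A/L}$. Here $nm$ is the total number of parameters.

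*Remark 3.2 (CVaR hedging).* Let $\alpha\in(0,1)$ be the tail probability. For a hedging error $\mathcal E$,
$$\alpha\operatorname{CVaR}(\mathcal E)=\min_\zeta\mathbb E[\alpha\zeta+(\mathcal E-\zeta)_+].$$
The integrand is jointly convex and 1-Lipschitz in each variable. For strategies in $\mathcal M^n$, Markov's inequality places the minimizing quantile in $[-B,B]$ whenever $B\ge(\mathbb E|Y^0|+2\sigma)/\min(\alpha,1-\alpha)$.

To learn $\zeta$, add to Algorithm 1 one weight vector on $\{-B,B\}$ with step $1/(B\sqrt N)$. Its linearized losses are bounded by $B$, so (6.2) below bounds its regret by $CB\sqrt N$. The rest of the proof is unchanged. Hence $\alpha$ times the expected excess CVaR is bounded by the right-hand side of (3.2) plus $CB(\sqrt{b/L}+\beta(b)L/b)$. ■

## 4 Comparison with independent paths

In this section, $\mathcal L(u)=|u|$. Let $\mathcal P$ be the set of markets satisfying Assumption 1 and $\beta(6n)=0$. Define
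$$\mathcal V_L^{\rm hist}:=\inf_{\widehat\phi}\ \sup_{\mathcal P}\Big\{\mathbb E\,\mathcal R(\widehat\phi)-\inf_{\mathcal M^n}\mathcal R\Big\},$$
where the infimum runs over all estimators based on $W^1,\dots,W^L$. They need not take values in $\mathcal M^n$. Define $\mathcal V_L^{\rm ind}$ in the same way for estimators based on $L$ independent copies of $W^0$. The first experiment contains $L+n-1$ returns, and the second contains $nL$.

### 4.1 The comparison theorem

**Theorem 4.1 (One history versus independent paths).** *Let $\mathcal M$ be any class as in Section 3.3, and let $L\ge24n$. Then*
$$\mathcal V_L^{\rm hist}\le C\sqrt{\log(en)}\,(\log L)^2\ \mathcal V_L^{\rm ind}.$$
*More precisely, with $b=6n$ and a suitable depth, Algorithm 1 has worst-case expected excess risk at most $C\sqrt{\log(en)}(\log L)^2\min(\mathcal V^{\rm ind}_L,\mathcal V_L^{\rm hist})$.*

*Proof.* See Appendix 6.2.2. □

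No entropy or smoothness condition is imposed on $\mathcal M$. The next result shows that some logarithmic factor is necessary, and identifies it for tabular rules.

**Theorem 4.2 (Exact cost of overlap).** *Let $\mathcal X=\{1,\dots,d\}$ and $\mathcal M=\{-1,1\}^{\mathcal X}$, and restrict all estimators to positions in $[-1,1]$. If $n\ge4$ and $L\ge24\,d\,n^{3/2}$, then, up to universal constants,*
$$\mathcal V_L^{\rm ind}\asymp\sigma\sqrt{\frac{nd}{L}},\qquad \mathcal V_L^{\rm hist}\asymp\sigma\sqrt{\frac{nd\log n}{L}}.$$
*Every estimator that uses only the disjoint windows $W^1,W^{n+1},W^{2n+1},\dots$ of the history has worst-case expected excess risk at least $c\sigma\min(1,n\sqrt{d/L})$.*

*Proof.* See Appendix 6.2.3. □

### 4.2 Optimality of the overlap index

The gain from overlap depends on how the strategy may vary with age. For kernels, the index $\rho$ captures this dependence up to a logarithm, and the factor $b/n$ in (3.1) is also necessary.

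**Theorem 4.3 (Lower bound for every kernel).** *Let $K$ be as in Section 2.2, $R>0$ and $n\le b\le L$. For every estimator based on $W^1,\dots,W^L$, there is a market satisfying Assumption 1, with independent Gaussian gains and $\beta(b)=0$, in which*
$$\mathbb E\,\mathcal R(\widehat\phi)-\inf_{\|\phi\|_{\mathcal H_K}\le R}\mathcal R(\phi)\ge c\,\sigma R\sqrt{\frac{\rho\,b}{nL}}.$$

*Proof.* See Appendix 6.2.4. □

### 4.3 The role of convexity

Kernel hedging works in a linear space, and Algorithm 1 mixes rules. With independent paths and a finite class, no mixing is needed, since empirical risk minimization attains the usual rate. This fails for overlapping windows.

**Theorem 4.4 (Estimators confined to the class).** *Let $\mathcal M$ consist of the constant rules $-1$ and $1$. Let $h=\lfloor\log_2n\rfloor$ and $1\le r\le h$, and suppose that $3n\le L\le\frac n2\binom hr$. For every estimator based on $W^1,\dots,W^L$ with values in $\mathcal M^n$, there is a market in $\mathcal P$ in which*
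$$\mathbb E\,\mathcal R(\widehat\phi)-\min_{\mathcal M^n}\mathcal R\ge\frac{\sigma}{40\cdot4^{r}}.$$

*Proof.* See Appendix 6.2.5. □

Fix $r\ge2$ and take the largest admissible $L$, so that $L\asymp n\log^rn$. As $n\to\infty$, empirical risk minimization on $L$ independent paths has excess risk $O(\log^{-r/2}n)$, by Appendix 6.2.3. Kernel hedging on one history, with $K=\mathbf 1_{k=l}$ and $R=\sqrt n$, has excess risk $O(\log^{-(r-1)/2}n)$. Yet on one history, every estimator confined to $\mathcal M^n$ has worst-case excess risk bounded away from zero.

The proof hides a Reed–Muller codeword in the optimal strategy and uses clusters of jumps to read it. A link between locally decodable codes and failures of uniform convergence was established, in another setting, by Briët, Dvir and Gopi (2019).

## 5 Conclusion

In stationary markets satisfying Assumption 1 with memory comparable to the maturity, overlapping windows can be worth far more than the disjoint windows among them. For date-by-date strategies under the absolute loss, they are as useful as independent paths in the minimax sense, up to logarithms. For a fixed kernel, the remaining loss is measured by the overlap index.

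The lower bounds are worst-case statements. They use constructed liabilities, and all but Theorem 4.3 use jumps, so they do not give the best rate for a particular option in a particular model. Algorithm 1 enumerates covers and is not practical for large networks, whereas Theorems 3.1 and 3.2 concern standard convex programs. We have not analyzed the joint minimization over the parameters of a deep kernel, nor transaction costs. It also remains open whether the obstruction of Theorem 4.4 can occur with diffusive returns.

## 6 Appendix

### 6.1 Proofs of the upper bounds

#### 6.1.1 Proof of Theorem 3.1

We apply the stability argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010) to blocks. Partition $\{1,\dots,L\}$ into $N=\lfloor L/b\rfloor$ intervals $I_j$ with $b\le|I_j|<2b$. Set
$$F_j(\phi):=\frac1L\sum_{a\in I_j}\big[\mathcal L(Y^a-\Pi^a(\phi))-\mathcal L(Y^a)\big],\qquad \overline F_j:=\mathbb EF_j .$$
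The function $F_j$ is convex, vanishes at zero, and is Lipschitz with constant $\Lambda_j:=\sqrt{|I_j|}\,\|\mathbf Z_{I_j}\|_{\rm op}/L$. By Proposition 2.1,
$$\mathbb E\Lambda_j^2\le\Lambda^2:=\frac{C\sigma^2\rho\,b^2\log(en)}{nL^2}.$$

Let $\widehat\phi^{(j)}$ minimize the regularized objective after deleting the terms $F_i$ with $|i-j|\le1$. Each of the two objectives exceeds its minimum by at least $\lambda$ times the squared distance to its minimizer. Adding these two inequalities gives the first bound below. Comparing in the same way with the penalty alone gives the second:
$$\|\widehat\phi_\lambda-\widehat\phi^{(j)}\|_{\mathcal H_K}\le\frac1{2\lambda}\sum_{|i-j|\le1}\Lambda_i,\qquad\|\widehat\phi^{(j)}\|_{\mathcal H_K}\le\frac1{2\lambda}\sum_i\Lambda_i .$$
Since $\overline F_j-F_j$ is $(\mathbb E\Lambda_j+\Lambda_j)$-Lipschitz, the Cauchy–Schwarz inequality yields
$$\mathbb E(\overline F_j-F_j)(\widehat\phi_\lambda)\le\mathbb E(\overline F_j-F_j)(\widehat\phi^{(j)})+3\Lambda^2/\lambda. \tag{6.1}$$

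If $\beta(b)=0$, then $F_j$ and $\widehat\phi^{(j)}$ are independent, and the first term on the right vanishes.

In general, the joint law of block $j$, the retained past and the retained future is within $2\beta(b)$ of the triple product. The law of the retained past and future is within $\beta(b)$ of their product. Hence there is a copy $F_j'$ of $F_j$, independent of $\widehat\phi^{(j)}$, that differs from $F_j$ with probability at most $3\beta(b)$. By Hölder's inequality,
$$\mathbb E(\overline F_j-F_j)(\widehat\phi^{(j)})=\mathbb E(F_j'-F_j)(\widehat\phi^{(j)})\le\frac{\sqrt{3\beta(b)}}{\lambda}\,\|\Lambda_j\|_{L^4}\sum_i\|\Lambda_i\|_{L^4}.$$
Moreover, $\Pi^a(\phi)^2\le\rho\|\phi\|_{\mathcal H_K}^2\sum_kG_{a+k+1}^2$. This gives $\|\Lambda_i\|_{L^4}\le(|I_i|/L)\sqrt{\rho\|\mathrm{RV}\|_{L^2}}$.

Summing (6.1) over $j$, we obtain
$$\mathbb E\,\mathcal R(\widehat\phi_\lambda)-\mathcal R(0)\le\mathbb E\sum_jF_j(\widehat\phi_\lambda)+\frac{3N\Lambda^2+\rho\|\mathrm{RV}\|_{L^2}\sqrt{3\beta(b)}}{\lambda}.$$
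By optimality of $\widehat\phi_\lambda$, the first term on the right is at most $\mathcal J_\lambda(\phi)-\mathcal R(0)$ for every fixed $\phi$. This proves the first claim, and optimizing $\lambda$ gives (3.1). □

#### 6.1.2 Proof of Theorem 3.2

Equip $\mathcal H_K$ with the equivalent Hilbert norm $\|\cdot\|_\lambda$, and take adjoints in this norm. Use the blocks of Appendix 6.1.1, and write $\mathbf Z_j=\mathbf Z_{I_j}$. Proposition 2.1, applied to the renormed RKHS, gives
$$\|\mathbf Z_j^*\mathbf Z_j\|_{L^2(S_p)}\le Cb\,d_\lambda .$$
Let $e_j\in\mathbb R^{I_j}$ be the vector of hedging errors of $\phi_\lambda$, and set
$$v:=\frac1L\sum_j(\mathbf Z_j^*e_j-\mathbb E\mathbf Z_j^*e_j),\qquad\Gamma:=\frac1L\sum_j(\mathbf Z_j^*\mathbf Z_j-\mathbb E\mathbf Z_j^*\mathbf Z_j).$$
The empirical objective has expectation $\mathcal J_\lambda$, and $\mathcal J_\lambda(\phi_\lambda+f)=\mathcal J_\lambda(\phi_\lambda)+\|f\|_\lambda^2$. Up to an additive constant, the empirical objective at $\phi_\lambda+f$ is therefore
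$$\langle(\mathrm{Id}+\Gamma)f,f\rangle_\lambda-2\langle v,f\rangle_\lambda.$$
If $\|\Gamma\|_{\rm op}\le1/2$, it follows that $\mathcal J_\lambda(\widehat\phi_\lambda)-\mathcal J_\lambda(\phi_\lambda)\le4\|v\|_\lambda^2$.

Split both sums into odd and even blocks. At a total cost of $\beta(b)L/b$ in probability, we may treat the blocks within each half as independent. For either half $v',\Gamma'$, orthogonality and (2.1) then give
$$\mathbb E\|v'\|_\lambda^2\le\frac1{L^2}\sum_j\mathbb E\big[\|\mathbf Z_j\|_{\rm op}^2\|e_j\|_2^2\big]\le C\|Y^0-\Pi^0(\phi_\lambda)\|_{L^4}^2\frac{b\,d_\lambda}L,\qquad\mathbb E\|\Gamma'\|_{\rm op}^2\le\frac{Cp\,b\,d_\lambda^2}{L}.$$
Markov's inequality completes the proof. □

#### 6.1.3 Proof of Theorem 3.3

The output is bounded by $1+15\sum_{j\ge1}\varepsilon_j\le11$, and (H2) implies $\mathbb E|\Pi^0(\phi)|\le2\sigma\max_k\|\phi_k\|_\infty$. Replacing the $2N$ blocks by independent copies therefore changes the expected risk by at most $C\sigma\beta(b)L/b$. We work with independent blocks from now on. Fix $\phi^\star\in\mathcal M^n$.

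**Step 1: the covers remain accurate on a new block.** Choose $f_{k,j}\in\mathcal C_{k,j}$ within $\varepsilon_j$ of $\phi^\star_k$ on the pilot features of age $k$. Call $x$ *$(k,j)$-bad* if $|f_{k,j}(x)-\phi_k^\star(x)|>3\varepsilon_j$. No point is $(k,0)$-bad. We claim that a new independent block contains a $(k,j)$-bad feature of age $k$ with probability at most $(\log_2\mathcal N(\varepsilon_j)+2)/N$.

Pair the pilot blocks with $N$ new blocks, and let $T$ be the number of new blocks that contain such a feature. Condition on the unordered pairs. Choose an $\varepsilon_j$-cover $\mathcal C$ on all their $2Nb\le L$ features of age $k$, with $|\mathcal C|\le\mathcal N(\varepsilon_j)$. For $f\in\mathcal C$, mark the blocks on which $|f-\phi^\star_k|$ exceeds $2\varepsilon_j$ somewhere.

If $T\ge u$, the element of $\mathcal C$ that approximates $f_{k,j}$ marks at least $u$ blocks and no pilot block. The order within the pairs is uniformly random, so for a fixed $f$ this has probability at most $2^{-u}$. Thus $\mathbb P(T\ge u)\le\mathcal N(\varepsilon_j)2^{-u}$ and $\mathbb ET\le\log_2\mathcal N(\varepsilon_j)+2$. This proves the claim.

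**Step 2: approximation of $\phi^\star$.** Let $d_{k,j}\in\mathcal D_{k,j}$ be the clipped version of $f_{k,j}-f_{k,j-1}$. Set
$$\widetilde\phi_k:=f_0+\sum_{j=1}^Jd_{k,j},\qquad e_k:=\widetilde\phi_k-\phi_k^\star.$$
No clipping occurs at $x$ before the first level at which $x$ is bad, because $3\varepsilon_j+3\varepsilon_{j-1}=15\varepsilon_j$. If there is no such level, then $|e_k(x)|\le3\varepsilon_J$. If the first such level is $j$, then $|e_k(x)|\le3\varepsilon_{j-1}+15\sum_{l\ge j}\varepsilon_l\le32\varepsilon_j$.

Take a block $I$ in an independent copy of the market, and let $m_k:=\max_{a\in I}|e_k(X^a_k)|$. By Step 1,
$$\mathbb Em_k^2\le\overline m^2:=9\varepsilon_J^2+\frac CN\sum_{j=1}^J\varepsilon_j^2\log\mathcal N(\varepsilon_j).$$
By stationarity, $\mathbb E\mathcal R(\widetilde\phi)-\mathcal R(\phi^\star)\le b^{-1}\sum_{a\in I}\mathbb E|\Pi^a(e)|$.

Write $M_t=G_t-\mu_t$, and let $t$ range over the at most $2b$ return dates of the block. Davis' inequality (Davis, 1970) states that $\mathbb E|\sum_kD_k|\le C\,\mathbb E(\sum_kD_k^2)^{1/2}$ for real martingale differences. Apply it conditionally on the pilot blocks, and then use the Jensen and Cauchy–Schwarz inequalities. The martingale parts contribute at most
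$$C\,\mathbb E\Big(\frac1b\sum_{a\in I}\sum_km_k^2M_{a+k+1}^2\Big)^{1/2}\le C\,\mathbb E\Big[\Big(\sum_km_k^2\Big)^{1/2}\Big(\frac1b\sum_tM_t^2\Big)^{1/2}\Big]\le C\sigma\overline m .$$
The drift contributes at most $\mathbb E[(\sum_km_k)(b^{-1}\sum_t|\mu_t|)]\le2\sigma\overline m$. Since $N\ge L/(8b)$, both terms are bounded by the right-hand side of (3.2).

**Step 3: a deterministic regret bound.** Let $g^1,\dots,g^N$ be real functions on a finite set $\mathcal D$. Let $P^1$ be uniform and $P^{i+1}\propto P^i\psi(-\eta g^i)$, and write $P[g]$ for the mean of $g$ under $P$. Then, for every $d\in\mathcal D$,
$$\sum_i\big(P^i[g^i]-g^i(d)\big)\le\frac{\log|\mathcal D|}{\eta}+\frac\eta2\sum_i\big(P^i[(g^i)^2]+g^i(d)^2\big). \tag{6.2}$$
Indeed, $P^{N+1}(d)\le1$ gives
$$\prod_iP^i[\psi(-\eta g^i)]\ge|\mathcal D|^{-1}\prod_i\psi(-\eta g^i(d)).$$
Take logarithms. On the left, use $\log z\le z-1$. On the right, use $\log\psi(u)\ge-\log\psi(-u)\ge u-u^2/2$, which follows from $\psi>0$ and $\psi(u)\psi(-u)=1+u^4/4$. This proves (6.2).

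**Step 4: summation over ages.** Let $F_i$ be the average loss over $I_i$. By convexity of $\mathcal L$ and linearity of $g^i_k$,
$$F_i(\phi^i)-F_i(\widetilde\phi)\le\sum_kg^i_k(\phi_k^i-\widetilde\phi_k)=\sum_{j=1}^J\sum_k\big(P^i_{k,j}[g^i_k]-g^i_k(d_{k,j})\big).$$
Condition on the blocks preceding $I_i$. The weights $P^i_{k,j}$ and the functions $d_{k,j}$ are then fixed, so the left-hand side has conditional mean $\mathcal R(\phi^i)-\mathcal R(\widetilde\phi)$.

The quantity $\sum_kP^i_{k,j}[(g^i_k)^2]$ is the average of $\sum_kg^i_k(f_k)^2$ over $(f_k)_k\sim\bigotimes_kP^i_{k,j}$. Lemma 2.1 applies to each fixed choice of $(f_k)_k$, and also to $(d_{k,j})_k$. Hence
$$\mathbb E\sum_k\big(P^i_{k,j}[(g^i_k)^2]+g^i_k(d_{k,j})^2\big)\le\frac{C\sigma^2\varepsilon_j^2\log(en)}n.$$
Now sum (6.2) over $k$ and $j$. Since $|\mathcal D_{k,j}|\le\mathcal N(\varepsilon_j)^2$ and $\mathcal R$ is convex,
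$$\mathbb E\mathcal R(\widehat\phi)-\mathbb E\mathcal R(\widetilde\phi)\le\sum_{j=1}^J\Big(\frac{2n\log\mathcal N(\varepsilon_j)}{N\eta_j}+\frac{C\eta_j\sigma^2\varepsilon_j^2\log(en)}n\Big)\le C\sigma\sqrt{\frac{\log(en)}N}\sum_{j=1}^J\varepsilon_j\sqrt{\log\mathcal N(\varepsilon_j)}.$$
Together with Step 2, this proves (3.2).

For (3.3), use a single level with $f_0=0$ and $\mathcal D_{k,1}=\mathcal M$, and take $\eta_1=(n/\sigma)\sqrt{\log|\mathcal M|/(N\log(en))}$. Steps 3 and 4 then apply with $\widetilde\phi=\phi^\star$. □

### 6.2 Proofs of the minimax results

#### 6.2.1 Common constructions

**Two-point bound.** For $0\le\delta\le1/2$, the Kullback–Leibler divergence between random signs with means $\delta$ and $-\delta$ is $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. Let $e_\pm\ge0$ be functions of the data with $e_++e_-\ge\gamma$. By Pinsker's inequality,
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\tfrac12\quad\Longrightarrow\quad\mathbb E_+e_++\mathbb E_-e_-\ge\gamma/2. \tag{6.3}$$

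**Event markets.** Let $(U_t)$ be independent uniform variables. Call $t$ an *origin* if $U_t>U_{t'}$ whenever $0<|t-t'|\le2n$. This has probability $\nu:=1/(4n+1)\ge1/(5n)$, and origins are more than $2n$ apart.

Attach independent and identically distributed *events* to all dates, and use only those at origins. An event has three ingredients:

- a random type, which determines a feature value and a set of offsets $T\subset\{0,\dots,n-1\}$;
- independent fair signs $(\omega_\tau)_{\tau\in T}$;
- independent auxiliary randomness, used to generate liabilities.

An origin $t$ produces the gains $G_{t+\tau}=\sigma\omega_\tau/\sqrt{|T|}$ for $\tau\in T$. All other gains vanish. The feature $X^a_k$ is the feature value of the event if $a+k+1$ is one of its gain dates, and a fixed point otherwise. The filtration reveals each sign at its date and everything else from the start. Thus $\mu_t=0$ and $\mathbb EG_t^2=\nu\sigma^2$.

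A window meets at most one event. It has *position* $k_0\in\{0,\dots,n-1\}$ if $a+k_0+1$ is an origin. Its liability is then a bounded function of $k_0$ and the event. All other liabilities equal one constant, which is zero unless stated otherwise.

The window $W^a$ depends only on variables indexed by $[a+2-3n,a+3n]$, so the market belongs to $\mathcal P$. If $L\ge3n$, the liabilities of $W^1,\dots,W^L$ involve at most $(L+n)/(2n)+1\le L/n$ events.

#### 6.2.2 Proof of Theorem 4.1

**Lemma 6.1.** *Let $x_1,\dots,x_d$ be distinct points and let $v_i-u_i\ge\gamma>0$. Suppose that every vector of $\prod_i\{u_i,v_i\}$ is within $\alpha$, in the maximum norm, of $(f(x_i))_i$ for some $f\in\mathcal M$. Consider any estimator based on $L'$ windows that are either independent or taken from one history at fixed dates. Its worst-case expected excess risk over $\mathcal P$ is at least*
$$\sigma\Big(\frac\gamma{40}\min\big(1,\sqrt{nd/L'}\big)-\alpha\Big).$$

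*Proof.* We use Assouad's method. Let $\delta=\frac12\min(1,\sqrt{nd/L'})$, and fix signs $s_{k,i}$. An event has a uniform type $i\in\{1,\dots,d\}$, feature $x_i$ and offsets $T=\{0\}$. It carries independent labels $y_0,\dots,y_{n-1}\in\{u_i,v_i\}$ with $\mathbb P(y_k=v_i\mid i)=(1+\delta s_{k,i})/2$. The window of position $k$ has liability $y_k\sigma\omega_0$. Then
$$\mathcal R(\phi)=\frac{\nu\sigma}d\sum_{k,i}\mathbb E\big[\,|y_k-\phi_k(x_i)|\ \big|\ i\,\big].$$
The infimum over $\mathcal M^n$ exceeds the unconstrained minimum by at most $\sigma\alpha$.

The $(k,i)$ term has minimum $(1-\delta)(v_i-u_i)/2$. Its values under $s_{k,i}=1$ and $s_{k,i}=-1$ add up to at least $v_i-u_i$. The two excesses therefore add up to at least $\delta\gamma$.

Given the origins, types and signs, the observed labels are independent. On average, $L'\nu/d$ of them depend on $s_{k,i}$. Flipping $s_{k,i}$ thus gives a divergence of at most $3\delta^2L'\nu/d\le1/2$. Average over uniform signs $s$ and apply (6.3) to each term. The mean excess over the unconstrained minimum is at least $n\nu\sigma\delta\gamma/4$. □

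The next lemma is the counting argument of Alon et al. (1997), with both witness values retained.

**Lemma 6.2.** *Let $\mathcal Y\subset\mathbb R$ be finite and let $\mathcal A\subset\mathcal Y^L$ be nonempty. Suppose that any two distinct elements of $\mathcal A$ differ by at least $\gamma>0$ in some coordinate. Put $\Theta=L|\mathcal Y|^2$. Then there are a set $S$ of at least $\log_2|\mathcal A|/\log_2^2(3\Theta)$ coordinates and values $u_i,v_i\in\mathcal Y$ with $v_i-u_i\ge\gamma$, such that the projection of $\mathcal A$ on $S$ contains $\prod_{i\in S}\{u_i,v_i\}$.*

*Proof.* Call $(S,u,v)$ a *cube* of $\mathcal A$ if it has the stated gap and projection properties. Let $t(\mathcal A)$ count the cubes, including the empty one. We show by induction that $t(\mathcal A)\ge|\mathcal A|^{1/\log_2(3\Theta)}$. This is clear if $|\mathcal A|=1$.

Otherwise, form at least $|\mathcal A|/3$ disjoint pairs, and assign to each pair a separating coordinate with its two values. Some triple $(i,u,v)$ is assigned to at least $|\mathcal A|/(3\Theta)$ pairs. Let $\mathcal A_u$ and $\mathcal A_v$ be the sets of elements whose $i$th coordinate is $u$ and $v$, respectively.

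A cube of either set is a cube of $\mathcal A$ that does not use coordinate $i$. A cube of both sets gives a further cube of $\mathcal A$ by adjoining $(i,u,v)$. Hence
$$t(\mathcal A)\ge t(\mathcal A_u)+t(\mathcal A_v)\ge2\big(|\mathcal A|/(3\Theta)\big)^{1/\log_2(3\Theta)}=|\mathcal A|^{1/\log_2(3\Theta)}.$$
If every cube has at most $d$ coordinates, then $t(\mathcal A)\le(\Theta+1)^d$. The claim follows. □

We now prove the theorem. Set
$$\mathcal V:=\min(\mathcal V_L^{\rm ind},\mathcal V_L^{\rm hist}),\qquad h_j:=\frac1{\log L}\sqrt{\frac{n\log\mathcal N(\varepsilon_j)}L}.$$
Let $j\ge1$ satisfy $4^j\le4L$. A maximal separated set is a cover, so there are $\mathcal N(\varepsilon_j)$ rules that are pairwise more than $\varepsilon_j$ apart on some list of $L$ points. Subtract $f_0$ from these rules and round their values to the nearest multiple of $\alpha:=\varepsilon_j/(160\sqrt L)$. The resulting vectors are $\varepsilon_j/2$-separated, and their entries take at most $CL^{3/2}$ values.

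Lemma 6.2 gives a cube with $d\ge\max(1,c\log\mathcal N(\varepsilon_j)/\log^2L)$ coordinates. The corresponding points are distinct, since all patterns occur. Add $f_0$ back and apply Lemma 6.1 with $\gamma=\varepsilon_j/2$ to both experiments. This yields $\mathcal V\ge\sigma\varepsilon_j\min(1,\sqrt{nd/L})/160$, and therefore
$$\sigma\varepsilon_j\min(1,h_j)\le C\,\mathcal V. \tag{6.4}$$

Let $J\ge0$ be the largest integer such that $4^J\le L$ and $h_1,\dots,h_J\le1$. If $h_{J+1}>1$, then (6.4) gives $\sigma\varepsilon_J\le C\mathcal V$. Otherwise $4^{J+1}>L$, so $\varepsilon_J\le16\varepsilon_1/L$. Since $h_1\ge c/L$, inequality (6.4) with $j=1$ again gives $\sigma\varepsilon_J\le C\mathcal V$.

With $b=6n$, the right-hand side of (3.2) is thus at most
$$C\mathcal V+C\sqrt{\log(en)}\,\log L\sum_{j=1}^J\sigma\varepsilon_jh_j\le C\sqrt{\log(en)}\,(\log L)^2\,\mathcal V.\qquad\square$$

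#### 6.2.3 Proof of Theorem 4.2

The lower bounds for independent and disjoint windows follow from Lemma 6.1 with $\gamma=2$ and $\alpha=0$. The upper bound for one history is (3.3).

For independent paths, let $\kappa_a$ be independent fair signs, and write $G^a_{k+1}$ for the gains of path $a$. Symmetrization and contraction bound the expected excess risk of the empirical minimizer over $\mathcal M^n$ by
$$\frac2L\sum_{k,i}\mathbb E\Big|\sum_a\kappa_a\mathbf 1_{X^a_k=i}\,G^a_{k+1}\Big|\le\frac2L\sum_k\sqrt{dL\sigma^2/n}=2\sigma\sqrt{nd/L}.$$
It remains to prove the lower bound for one history.

**Step 1: the market.** Let $h=\lfloor\frac12\log_2n\rfloor$ and $\delta^2=nd2^h/(24L)\le1/4$. Let $n_0\ge n/4$ be the largest multiple of $2^h$ that does not exceed $n/2$. For $\omega\in\{-1,1\}^h$, let $\chi_\omega(k)$ be the product of the $\omega_j$ over those $j<h$ for which the $j$th binary digit of $k$ is one.

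Fix signs $s_{i,\omega}$. An event has a uniform type $i$, feature $i$, and signs $\omega_j$ at the offsets $2^j$, $0\le j<h$. It also carries a sign $\kappa$ with conditional mean $\delta s_{i,\omega}$. A window of position $k_0<n_0$ has liability $\sigma\sqrt h\,\kappa\chi_\omega(k_0)$. Every other window has liability $\sigma\sqrt h$.

For positions in $[-1,1]$ we have $|\Pi^a(\phi)|\le\sigma\sqrt h=|Y^a|$, so the loss is affine in $\phi$. Taking expectations gives
$$\mathcal R(\phi)=\sigma\sqrt h-\frac{\nu\sigma\delta}{d2^h}\sum_{k,i}\phi_k(i)\sum_\omega s_{i,\omega}v_\omega(k),\qquad v_\omega(k):=\frac1{\sqrt h}\sum_{\substack{j<h\\0\le k-2^j<n_0}}\omega_j\chi_\omega(k-2^j).$$

**Step 2: the size of the coefficients.** Put $V_k:=(\sum_\omega v_\omega(k)^2)^{1/2}$. For $k<n_0$, let $w(k)$ be the number of ones among its lowest $h$ binary digits. Each product $\omega_j\chi_\omega(k-2^j)\chi_\omega(k)$ is a monomial in $\omega$, so its mean is nonnegative. It is identically one when the $j$th digit of $k$ is one. Hence
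$$2^{-h}\sum_\omega v_\omega(k)\chi_\omega(k)\ge w(k)/\sqrt h.$$
By the Cauchy–Schwarz inequality, $V_k\ge2^{h/2}w(k)/\sqrt h$. Summing over $k<n_0$ gives $\sum_kV_k\ge2^{h/2}n_0\sqrt h/2$.

**Step 3: the Bayes risk.** Draw $s$ uniformly. By Khintchine's inequality, the best strategy in $\mathcal M^n$ achieves $\mathbb E|\sum_\omega s_{i,\omega}v_\omega(k)|\ge V_k/\sqrt3$ in the $(k,i)$ term.

Reveal to the estimator all origins, types and gains, together with the signs $\kappa$ of the at most $L/n$ relevant events. Let $\widehat s_{i,\omega}$ be the posterior mean of $s_{i,\omega}$. Given the origins, types and gains, these posterior means are independent and centered.

If $m$ relevant events have type $i$ and signs $\omega$, the conditional mean of $|\widehat s_{i,\omega}|$ is the total variation distance between the two possible laws of their signs $\kappa$. By Pinsker's inequality, it is at most $\sqrt{3\delta^2m/2}$. As $\mathbb Em\le L/(nd2^h)$, we get $\mathbb E\widehat s_{i,\omega}^{\,2}\le\mathbb E|\widehat s_{i,\omega}|\le1/4$.

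The estimator therefore achieves at most $\mathbb E|\sum_\omega\widehat s_{i,\omega}v_\omega(k)|\le V_k/2$ in the $(k,i)$ term. Its mean excess risk is at least
$$\Big(\frac1{\sqrt3}-\frac12\Big)\frac{\nu\sigma\delta}{2^h}\sum_kV_k\ge c\,\sigma\delta\,2^{-h/2}\sqrt h\ge c\,\sigma\sqrt{\frac{nd\log n}L}.\qquad\square$$

#### 6.2.4 Proof of Theorem 4.3

Choose $\phi^\circ$ with $\|\phi^\circ\|_{\mathcal H_K}\le R$ and points $x_k$ such that $u:=(\phi_k^\circ(x_k))_k$ satisfies $\|u\|_2^2\ge R^2\rho/2$. Let $X^a_k=x_k$, and let the gains be independent centered Gaussians of variance $\sigma^2/n$.

Set $\delta^2=b/(18L)$ and fix $s\in\{-1,1\}$. Independently, draw uniform variables $U_t$ and signs $\kappa_t$ with mean $s\delta$. Define
$$T(a):=\operatorname*{argmax}_{a\le t<a+b}U_t,\qquad Y^a:=\kappa_{T(a)}\Pi^a(\phi^\circ).$$
This market is stationary and has $\beta(b)=0$. Writing $z=(\phi_k(x_k))_k$, we have
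$$\mathcal R_s(\phi)=\sigma\sqrt{\frac2{\pi n}}\Big(\frac{1+s\delta}2\|u-z\|_2+\frac{1-s\delta}2\|u+z\|_2\Big).$$
By the triangle inequality, $s\phi^\circ$ is a global minimizer, and the excess risks under $s=1$ and $s=-1$ add up to at least $2\delta\sigma\|u\|_2\sqrt{2/(\pi n)}$.

Since $\mathbb P(T(a+1)\ne T(a))=2/(b+1)$, the data involve on average at most $3L/b$ of the signs $\kappa_t$. Conditioning on $(U_t)$ and the gains shows that the divergence between the two laws of the data is at most $9\delta^2L/b=1/2$. The claim follows from (6.3). □

#### 6.2.5 Proof of Theorem 4.4

**Step 1: the market.** Put $m=2^r$. Fix a sign $s_B$ for every $r$-element subset $B$ of $\{0,\dots,h-1\}$. An event has a uniform type $B$ and the $m$ offsets
$$T_B:=\Big\{\sum_{j\in A}2^j:A\subset B\Big\}.$$
It carries a vector $(\kappa_\tau)_{\tau\in T_B}$, independent of $\omega$ and uniform among the sign vectors with product $s_B$.

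Call a position $k_0$ *active* for $B$ if $k_0<2^h$ and its binary digits vanish on $B$. There are $2^{h-r}\ge n/(2m)$ active positions, and the corresponding windows contain all gains of the event. These windows have liability $\sigma m^{-1/2}\sum_\tau\kappa_\tau\omega_\tau$. All other liabilities are zero.

**Step 2: the risk.** Let $\phi\in\{-1,1\}^n$. By symmetry of the signs $\omega$, the expected loss of an inactive window does not depend on $\phi$.

For an active window, put $\varsigma:=s_B\prod_{\tau\in T_B}\phi_{k_0+\tau}$, and let $H$ be the number of $\tau$ with $\kappa_\tau\ne\phi_{k_0+\tau}$. The hedging error has the law of $2\sigma m^{-1/2}S_H$, where $S$ is a simple random walk independent of $H$. The law of $H$ has density $1+\varsigma(-1)^H$ with respect to the binomial law $\mathrm{Bin}(m,1/2)$. Under that binomial law,
$$\mathbb E\big[(-1)^Hz^{S_H}\big]=\Big(\frac12-\frac{z+z^{-1}}4\Big)^m.$$
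Hence $\mathbb E[(-1)^H|S_H|]=(\mathsf D^m|\cdot|)(0)$, where $\mathsf Df(x):=\frac12f(x)-\frac14f(x+1)-\frac14f(x-1)$. On the integers, $\mathsf D|\cdot|=-\frac12\mathbf 1_{\{0\}}$, so this expectation equals $-\frac12\,4^{1-m}\binom{2m-2}{m-1}$.

The expected loss of the active window is therefore a constant minus $\sigma c_m\varsigma$, where
$$c_m:=\frac{4^{1-m}}{\sqrt m}\binom{2m-2}{m-1}\ge\frac1{2m}.$$
Thus, for a constant $\mathcal R_0$ that does not depend on $\phi$,
$$\mathcal R(\phi)=\mathcal R_0+\nu\sigma c_m\binom hr^{-1}\sum_B\ \sum_{k_0\text{ active for }B}\Big(1-s_B\prod_{\tau\in T_B}\phi_{k_0+\tau}\Big). \tag{6.5}$$

**Step 3: one strategy makes every term vanish.** Let $\phi^\star_k$ be the product of the $s_{B'}$ over all $r$-element sets $B'$ on which the binary digits of $k$ are all one. This is a Reed–Muller codeword written multiplicatively.

Let $k_0$ be active for $B$. In $\prod_{\tau\in T_B}\phi^\star_{k_0+\tau}$, the sign $s_B$ occurs exactly once. Any other sign $s_{B'}$ occurs either zero times or $2^{|B\setminus B'|}$ times, which is even. The product is therefore $s_B$, and $\min_{\mathcal M^n}\mathcal R=\mathcal R_0$.

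**Step 4: an estimator cannot do so.** Draw the signs $s_B$ uniformly. The observed liabilities involve at most $L/n\le\frac12\binom hr$ types. Given the origins and types, the sign $s_B$ of any other type is independent of the data. Each of its terms in (6.5), evaluated at $\widehat\phi$, then has mean one. The remaining terms are nonnegative. The mean excess risk is thus at least
$$\frac12\,\nu\sigma c_m2^{h-r}\ge\frac12\cdot\frac{\sigma}{5n}\cdot\frac1{2m}\cdot\frac n{2m}=\frac{\sigma}{40\cdot4^r}.\qquad\square$$

## References

- Aichele, M., Cialenco, I., Jelito, D. and Pitera, M. (2026). Expected shortfall estimation and capital coverage under overlapping scenarios. arXiv:2610.41624.
- Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44.
- Ball, K., Carlen, E. and Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115.
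- Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.
- Boudoukh, J., Israel, R. and Richardson, M. (2019). Long-horizon predictability: a cautionary tale. *Financial Analysts Journal* 75.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Briët, J., Dvir, Z. and Gopi, S. (2019). Outlaw distributions and locally decodable codes. *Theory of Computing* 15.
- Buehler, H., Gonon, L., Teichmann, J. and Wood, B. (2019). Deep hedging. *Quantitative Finance* 19.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques* 48.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Davis, B. (1970). On the integrability of the martingale square function. *Israel Journal of Mathematics* 8.
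- Dupret, J.-L., Hainaut, D. and Motte, E. (2026). Deep kernel hedging. arXiv:2609.34474.
- Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- Guo, X., Wang, B. and Zhang, R. (2026). Tradable Itô signatures: a model-free, interpretable framework for dynamic hedging. arXiv:2608.18120.
- Huang, D., Niles-Weed, J., Tropp, J. and Ward, R. (2022). Matrix concentration for products. *Foundations of Computational Mathematics* 22. Numbering as in arXiv:2003.05437.
- Meckes, M. (2007). On the spectral norm of a random Toeplitz matrix. *Electronic Communications in Probability* 12.
- Mohri, M. and Rostamizadeh, A. (2010). Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR* 11.
- Muça Cirone, N. and Salvi, C. (2025). Rough kernel hedging. arXiv:2501.09683.
- Nagaraj, D., Wu, X., Bresler, G., Jain, P. and Netrapalli, P. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.
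- Oymak, S. and Ozay, N. (2019). Non-asymptotic identification of LTI systems from a single trajectory. *American Control Conference*.
- Reppen, A. M. and Soner, H. M. (2023). Deep empirical risk minimization in finance: looking into the future. *Mathematical Finance* 33.
- Ricard, É. and Xu, Q. (2016). A noncommutative martingale convexity inequality. *Annals of Probability* 44.
- Schneider, P. J., Looser, L., Garin, A., Liu, S. and Kuhn, D. (2026). Adversarial training for deep hedging in nonstationary markets. arXiv:2610.07162.
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR* 11.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.
- Ziemann, I. and Tu, S. (2022). Learning with little mixing. arXiv:2206.08269.
- Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
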